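# Two-Round Distributed Learning at the Oracle Rate: The Bias of ERM Is Typically One-Dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal weighted averaging (OWA) searches the span of $m$ linear models, each trained on $n$ points in dimension $d$. It has been claimed to match the mean squared error $d/(mn)$ of training on the pooled data. We show that this is false in the worst case and true for typical signals. For single-index data with concentrated covariates and $n\ge Cd$, the bias of an empirical risk minimizer can have size $d/n$. For most signal directions, however, one rescaling reduces it to $O(\sqrt d/n)$. This makes OWA optimal for $m\le n$. It also gives a two-round algorithm that sends $O(d)$ numbers per machine and attains the oracle rate for every $m$. The covariates need not be Gaussian or have independent coordinates, and the results cover misspecified models and non-convex losses.

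## 1. INTRODUCTION

The cheapest way to learn from data spread over $m$ machines is to fit a model on each and average the results. Averaging reduces variance and leaves bias unchanged. In logistic regression the squared bias has order $(d/n)^2$, so averaging attains the oracle rate $d/(mn)$ only when $m\lesssim n/d$. Bias corrections and extra rounds of communication gain further powers of $d/n$. This helps little when $n$ is a constant multiple of $d$, where the usual guarantees need a number of rounds that grows with $m$.

The manuscript *Optimal Distributed Learning with Two Rounds of Communication* (Anonymous; see also Izbicki and Shelton, 2019) proposes a remedy. Its OWA estimator uses a second round to choose the best vector in the span of the local models. The manuscript asserts the oracle rate, but its argument does not establish it. Its Lemma 1 bounds the squared distance from the target to the span by a quantity of order $d/n$. The extra factor $m$ enters without justification between its equations (47) and (48). This leaves open whether the span of $m\ll d$ equally biased vectors contains a nearly unbiased one.

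We prove three results, each for $n$ at least a constant multiple of $d$.

1. **The bias is typically one-dimensional.** Fix any concentrated law for the covariates. For most signal directions, a rescaled local estimator has squared bias $O(d/n^2)$, a gain of a factor $d$. OWA therefore attains the oracle rate for $m\le n$.
2. **Two rounds suffice for every $m$.** For the same directions, a variant of OWA attains the oracle rate with $O(d)$ numbers per machine and no restriction on $m$.
3. **Some directions must be excluded.** There is a correctly specified logistic regression in which every vector in the span has squared error $\Omega(d^2/n^2)$ for $m\le cd$.

Section 2 defines the estimators and Section 3 discusses earlier work. Section 4 proves the first two results, and Section 5 proves the third.

## 2. THE ALGORITHMS

### 2.1. Problem Setting

A data point consists of covariates $\mathbf x\in\mathbb R^d$, with $d\ge2$, and a response $y=(s,z)\in\{\pm1\}\times\mathbb R$. The loss is
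$$\ell(y,\mathbf x^{\mathsf T}\theta)=\phi_s(\mathbf x^{\mathsf T}\theta-z).$$
Taking $z=0$ gives binary classification, and taking $s=1$ gives regression. The functions $\phi_\pm$ are smooth, with derivatives of orders one through six bounded by $B$. They need not be convex. We assume $\mathbb Ez^4\le B$.

The parameter space $\Theta$ is compact and convex and contains $0$. Let $\theta^*$ minimize the risk $L(\theta)=\mathbb E\ell(y,\mathbf x^{\mathsf T}\theta)$ over $\Theta$. Write $\hat L_S$ for the average loss on a dataset $S$.

Each of $m$ machines holds $n$ i.i.d. points $Z_i$. The local empirical risk minimizers (ERMs) and their average are
$$\hat\theta_i^{erm}=\arg\min_{\theta\in\Theta}\ \hat L_{Z_i}(\theta)+\frac\lambda2\|\theta\|^2,\qquad \hat\theta^{ave}=\frac1m\sum_{i=1}^m\hat\theta_i^{erm}.\tag{1}$$
Ties are broken measurably and without regard to the order of the data.

### 2.2. Proposed Solution

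Let $V$ be a subspace of dimension at most $k$ that is determined by the local ERMs and contains $\hat\theta^{ave}$. OWA takes $V=\operatorname{span}\{\hat\theta_i^{erm}\}$. We also allow the line $V=\mathbb R\hat\theta^{ave}$.

The estimator $\hat\theta^{owa,full}$ minimizes the loss on all $mn$ points over $\Theta\cap V$. The estimator $\hat\theta^{owa}$ instead uses $n^{owa}$ points per machine, which are projected onto $V$ and sent to a master. Unlike the original proposal, we take these points to be additional held-out data, and we do not regularize the second optimization.

To handle arbitrarily many machines, we use the one-dimensional version of OWA only to choose where gradients are evaluated.

**Algorithm 1: calculation of the anchored estimator $\hat\theta^{anc}$**

Each machine splits its data into four equal parts.

- *Round 1.* Each machine solves (1) on its first part. The master broadcasts the average $\hat\theta^{ave}$.
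- *Round 2.* Machine $i$ does the following.
  - It minimizes the loss on its second part over $\Theta\cap\mathbb R\hat\theta^{ave}$, obtaining an *anchor* $\theta_i$.
  - It computes the gradient $g_i$ at $\theta_i$ of the average loss on its third part.
  - It sends the scalar that specifies $\theta_i$, the vector $g_i$, and one point from its fourth part.
- *Output.* The master, which is one of the machines, lets $S$ consist of its own fourth part and the points received. It returns the minimizer over $\Theta$ of
$$\tilde L(\theta)=\hat L_S(\theta)+\frac1m\sum_{i=1}^m\big(g_i-\nabla\hat L_S(\theta_i)\big)^{\mathsf T}\theta.\tag{2}$$

Each machine sends $3d+O(1)$ numbers and receives $d$.

## 3. RELATED WORK

### 3.1. Alternative estimators

Zhang et al. (2012) analyze averaging and a subsampling correction for its bias. Rosenblatt and Nadler (2016) show that averaging loses accuracy in high dimensions. Refitting (Wang et al., 2022), Newton steps (Huang and Huo, 2019) and gradient-corrected local objectives (Shamir et al., 2014; Jordan et al., 2019; Fan et al., 2023) allow more machines. When $n/d$ is fixed, their guarantees improve by a constant factor per correction or round.

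Objective (2) is a gradient-corrected objective of this kind. It uses the control variate of Johnson and Zhang (2013) and a pilot sample as in Wang et al. (2020). Our contribution to it is the anchor, which reaches squared error $O(1/n)$ after one round once $m\ge d$.

For ridge regression, Dobriban and Sheng (2020) show that the best averaging weights sum to more than one. Lu et al. (2024) report that OWA degrades on sparse classification problems with many machines. Beyond least squares, we know of no earlier two-round oracle guarantee with $O(d)$ communication in the regime where $n\asymp d$, $m\to\infty$, the local estimators are biased, and the design is unknown and non-Gaussian.

### 3.2. Performance bounds

For Gaussian covariates, the logistic MLE is inflated along the signal (Sur and Candès, 2019; Zhao et al., 2022). In that case rotational symmetry determines the direction of the bias. Universality theorems such as that of Montanari and Saeed (2022) transfer limiting risks to other designs. Louart and Couillet (2020) and Mai and Liao (2025) derive fixed-point descriptions of convex estimators on non-Gaussian data, and these are the closest predecessors of Theorem 1. We need an error of $\sqrt d/n$ for the whole mean vector, uniformly in $n\ge Cd$ and without convexity. Our proof starts from the leave-one-out expansion of El Karoui (2018).

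At the population level, Li and Duan (1989) show that convex losses recover the direction $u$ of a single-index model when $\mathbb E[\mathbf x\mid u^{\mathsf T}\mathbf x]$ is linear. Hall and Li (1993) show that this holds approximately for most $u$. Erdogdu et al. (2016) use approximate proportionality to fit generalized linear models by rescaling least squares. Theorem 3 is a quantitative statement of this type. Its proof adapts the second-order concentration method of Bobkov et al. (2020).

## 4. ANALYSIS

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|W\|_{L^p}=(\mathbb E\|W\|^p)^{1/p}$. The norm $\|h\|_{C^k}$ is the largest supremum norm among $h,h',\dots,h^{(k)}$.

### 4.1. The Concentration and Hessian Conditions

**The Concentration Condition.** *We have $\mathbb E\mathbf x=0$ and $\mathbb E\mathbf x\mathbf x^{\mathsf T}=I$. Every convex 1-Lipschitz function $f$ satisfies $\Pr[|f(\mathbf x)-\mathbb Ef(\mathbf x)|>t]\le2e^{-t/\kappa}$ for all $t>0$.*

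This covers independent bounded coordinates, Lipschitz images of Gaussian vectors, and all laws with a bounded Poincaré constant (Ledoux, 2001). When $\lambda=0$, all our estimators commute with invertible linear changes of coordinates. The covariance may then be unknown, with the conditions and errors read in whitened coordinates.

**The Hessian Condition.** *For some $R\ge1$, the set $\Theta$ lies in the ball of radius $R$ about $0$ and contains the ball of radius $1/R$ about $\theta^*$. For some $q>0$ and all $\theta\in\Theta$,*
$$L(\theta)-L(\theta^*)\ge q\|\theta-\theta^*\|^2.$$

Both conditions are assumed throughout. The constants $c,C>0$ depend only on $\kappa,B,R,q$ and on fixed moment exponents, and may change between lines. We also assume
$$n\ge C_0d,\qquad 0\le\lambda\le\sqrt{d/n},$$
where $C_0$ is a large enough constant. Put $\eta=d/n+\lambda$, which is small when $C_0$ is large.

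For any scalar random variable $W$, isotropy and Cauchy–Schwarz give
$$\|\mathbb E[\mathbf xW]\|\le\|W\|_{L^2}.\tag{3}$$
The next two lemmas are proved in the Appendix.

**Lemma 1.** *Fix $p\ge1$.*

*(a) $\|v^{\mathsf T}\mathbf x\|_{L^p}\le C\|v\|$ for every $v$, and $\big\|\|\mathbf x\|-\sqrt d\big\|_{L^p}\le C$.*

*(b) $\|\mathbf x^{\mathsf T}A\mathbf x-\operatorname{tr}A\|_{L^p}\le C\|A\|_F$ for every matrix $A$.*

*(c) If $\|\nabla^2h\|\le1$ everywhere and $\|\nabla h(0)\|\le\sqrt d$, then $\|h(\mathbf x)-\mathbb Eh(\mathbf x)\|_{L^p}\le C\sqrt d$.*

Define $D_F(\theta,\theta_0)=F(\theta)-F(\theta_0)-\nabla F(\theta_0)^{\mathsf T}(\theta-\theta_0)$, and let $\pi_V$ be the orthogonal projection onto $V$.

**Lemma 2.** *There is a constant $\rho\in(0,1/(2R))$ such that the following hold. Here $\mathcal B$ is the ball of radius $\rho$ about $\theta^*$, and $\hat L$ is the average loss on $N$ i.i.d. points.*

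*(a) $D_L(\theta,\theta_0)\ge\frac34q\|\theta-\theta_0\|^2$ for all $\theta\in\Theta$ and $\theta_0\in\mathcal B$.*

*(b) Let $V$ be a fixed subspace and $N\ge C\dim V$. With probability at least $1-Ce^{-c\sqrt N}$, the empirical second moment matrix of $\pi_V\mathbf x$ has norm at most 2, and*
$$D_{\hat L}(\theta,\theta_0)\ge\tfrac q2\|\theta-\theta_0\|^2\quad\text{for all }\theta\in\Theta\cap V,\ \theta_0\in\mathcal B\cap V.$$

*(c) $\Pr[\|\nabla\hat L(\theta^*)\|>t]\le2\cdot5^de^{-cN\min(t,t^2)}$. In particular, $\|\nabla\hat L(\theta^*)\|_{L^p}\le C\sqrt{d/N}$ when $N\ge d$.*

Suppose $F$ is $\hat L$ plus a linear function, and $\hat\theta$ minimizes $F$ over $\Theta\cap V$. On the event in (b), the inequality $F(\hat\theta)\le F(\theta_0)$ gives
$$\|\hat\theta-\theta_0\|\le\tfrac2q\|\pi_V\nabla F(\theta_0)\|\quad\text{for all }\theta_0\in\mathcal B\cap V.\tag{4}$$
In particular, the unregularized ERM on the pooled data has mean squared error $O(d/(mn))$. This is the oracle rate.

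### 4.2. Analyzing the ERM estimator

We first show that the mean of an ERM nearly solves the population problem for a slightly different scalar loss. This step makes no assumption on how $y$ depends on $\mathbf x$.

**Theorem 1.** *Let $\hat\theta=\hat\theta_1^{erm}$ and $\mu=\mathbb E\hat\theta$.*

*(a) $\operatorname{Cov}(\hat\theta)\preceq(C/n)I$ and $\|\mu-\theta^*\|\le C\eta$.*

*(b) There are deterministic functions $\Delta_\pm:\mathbb R\to\mathbb R$ with $\|\Delta_s\|_{C^3}\le Cd/n$ such that*
$$\big\|\nabla L(\mu)+\mathbb E[\mathbf x\,\Delta_s(\mathbf x^{\mathsf T}\mu-z)]+\lambda\mu\big\|\le C\frac{\sqrt d}n.\tag{5}$$

*(c) Suppose $\lambda=0$, and let $\sigma^2=\operatorname{tr}\operatorname{Cov}(\hat\theta)$. For some number $\bar\tau$, uniformly on $\mathbb R$,*
$$\Delta_s=-\bar\tau\phi_s'\phi_s''+\tfrac12\sigma^2\phi_s'''+O\big((d/n)^{3/2}\big).$$

*Proof.* **Step 1: deleting a point.** Let $(\mathbf x,y)$ be the first point of $Z_1$. Let $F$ be the objective in (1) with this point's term deleted, keeping the factor $1/n$. Let $\tilde\theta$ minimize $F$ over $\Theta$.

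Let $\mathcal A$ be the event that the other $n-1$ points satisfy Lemma 2(b) with $V=\mathbb R^d$ and that $\|\nabla F(\theta^*)\|\le q\rho/16$. Put $\mathcal A'=\mathcal A\cap\{\|\mathbf x\|\le\sqrt n\}$. By Lemma 2 and the Concentration Condition, $\mathcal A'$ fails with probability at most $Ce^{-c\sqrt n}$. Since $\Theta$ and $\phi_s'$ are bounded, its complement contributes $O(n^{-2})$ to each $L^p$ estimate below.

On $\mathcal A$, we have $D_F(\theta,\theta_0)\ge\frac q4\|\theta-\theta_0\|^2$ for $\theta\in\Theta$ and $\theta_0\in\mathcal B$. Hence
$$\|\tilde\theta-\theta^*\|\le\tfrac4q\|\nabla F(\theta^*)\|\le\rho/4.\tag{6}$$
So $\nabla F(\tilde\theta)=0$, and $H=\nabla^2F(\tilde\theta)\succeq\frac q2I$. Define
$$a=\phi_s'(\mathbf x^{\mathsf T}\hat\theta-z),\qquad w=H^{-1}\mathbf x/n,\qquad\tau=\operatorname{tr}(H^{-1})/n,$$
with $w=0$ and $\tau=0$ off $\mathcal A$. Then $0\le\tau\le Cd/n$. The objects $\mathcal A,H,\tilde\theta,\tau$ are independent of $(\mathbf x,y)$.

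On $\mathcal A'$, optimality of $\hat\theta$ gives
$$\tfrac q4\|\hat\theta-\tilde\theta\|^2\le F(\hat\theta)-F(\tilde\theta)\le B\|\mathbf x\|\,\|\hat\theta-\tilde\theta\|/n.$$
Thus $\hat\theta$ and $\tilde\theta-aw$ are both within $C/\sqrt n$ of $\tilde\theta$, and both lie in $\mathcal B$. Stationarity of $\hat\theta$ gives $\nabla F(\hat\theta)=-a\mathbf x/n$. Taylor expansion at $\tilde\theta$ gives
$$\nabla F(\tilde\theta-aw)=-\frac{a\mathbf x}n+\frac1n\sum_{j\ge2}r_j\mathbf x_j,\qquad|r_j|\le C(\mathbf x_j^{\mathsf T}w)^2.$$
The matrix with columns $\mathbf x_j$ has norm at most $\sqrt{2n}$, and $F$ is strongly convex on $\mathcal B$. Therefore
$$\|\hat\theta-\tilde\theta+aw\|\le C\Big(\frac1n\sum_{j\ge2}(\mathbf x_j^{\mathsf T}w)^4\Big)^{1/2}.$$
Conditioning on the other points and using Lemma 1(a) gives $\|\mathbf x_j^{\mathsf T}w\|_{L^8}\le C\sqrt d/n$. We conclude that
$$\|\hat\theta-\tilde\theta+aw\|_{L^4}\le Cd/n^2.\tag{7}$$

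**Step 2: the covariance.** For a unit vector $v$ we have $\|v^{\mathsf T}w\|_{L^2}\le C/n$. So (7) gives
$$\|v^{\mathsf T}(\hat\theta-\tilde\theta)\|_{L^2}\le C/n.\tag{8}$$
By the Efron–Stein inequality and symmetry,
$$\operatorname{Var}(v^{\mathsf T}\hat\theta)\le n\,\mathbb E\big(v^{\mathsf T}(\hat\theta-\tilde\theta)\big)^2\le C/n.$$
Put $\tilde\mu=\mathbb E\tilde\theta$ and $\xi=\tilde\theta-\tilde\mu$. Using (8) again,
$$\|\tilde\mu-\mu\|\le C/n,\qquad\mathbb E\xi\xi^{\mathsf T}\preceq(C/n)I.\tag{9}$$

**Step 3: a scalar equation for $a$.** Let
$$e=\mathbf x^{\mathsf T}(\hat\theta-\tilde\theta)+\tau a=\mathbf x^{\mathsf T}(\hat\theta-\tilde\theta+aw)-a(\mathbf x^{\mathsf T}w-\tau).$$
By (7) and Lemma 1(a,b), $\|e\|_{L^2}\le C\sqrt d/n$.

Since $B\tau\le1/2$, the equation $\psi=\phi_s'(r-\tau\psi)$ has a unique solution $\psi_{s,\tau}(r)$. Implicit differentiation, whose denominators are powers of $1+\tau\phi_s''\ge1/2$, and the chain rule give
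$$\|\psi_{s,\tau}\|_{C^5}\le C,\qquad\|\psi_{s,\tau}-\phi_s'\|_{C^3}\le C\tau.\tag{10}$$
By the definition of $e$, we have $a=\psi_{s,\tau}(\mathbf x^{\mathsf T}\tilde\theta-z+e)$. For deterministic $r\in\mathbb R$ and $v\in\mathbb R^d$, set
$$h_s(r,v)=\mathbb E_{\tau,\xi}\,\psi_{s,\tau}(r+v^{\mathsf T}\xi).$$
Since $(\tau,\xi)$ is independent of $(\mathbf x,y)$,
$$\big\|\mathbb E[a\mid\mathbf x,y]-h_s(\mathbf x^{\mathsf T}\tilde\mu-z,\mathbf x)\big\|_{L^2}\le C\sqrt d/n.\tag{11}$$

**Step 4: removing the second argument of $h_s$.** For $0\le j\le3$, (9) and (10) give
$$\|\nabla_v^2\partial_r^jh_s(r,v)\|=\big\|\mathbb E[\psi_{s,\tau}^{(j+2)}(r+v^{\mathsf T}\xi)\,\xi\xi^{\mathsf T}]\big\|\le C/n.\tag{12}$$
Define $\bar\psi_s(r)=\mathbb E_{\mathbf x}h_s(r,\mathbf x)$ and $\Delta_s=\bar\psi_s-\phi_s'$. Expand $\partial_r^jh_s$ about $v=0$. The constant term is $\phi_s^{(j+1)}(r)+O(d/n)$, the linear term has mean zero, and (12) bounds the mean remainder by $Cd/n$. Hence $\|\Delta_s\|_{C^3}\le Cd/n$.

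For $j\in\{0,1\}$, the identity $\mathbb E\xi=0$ together with (9) and (10) gives
$$\|\nabla_v\partial_r^jh_s(r,0)\|=\big\|\mathbb E\big[\xi\,(\psi_{s,\tau}^{(j+1)}(r)-\phi_s^{(j+2)}(r))\big]\big\|\le\frac C{\sqrt n}\cdot\frac dn\le C\frac{\sqrt d}n.$$
So Lemma 1(c) applies after rescaling. For every fixed $r$ and $s$, the function $E_s(r)=h_s(r,\mathbf x)-\bar\psi_s(r)$ satisfies
$$\|E_s(r)\|_{L^4}+\|E_s'(r)\|_{L^4}\le C\sqrt d/n.$$

We need this estimate at a point $(r,s)$ that depends on $\mathbf x$. For all $r$ and $s$ simultaneously,
$$E_s(r)^2\le2\int_r^{r+1}\big(E_s^2+E_s'^2\big)\le C(1+r^2)J,\qquad J=\sum_{s=\pm1}\int_{\mathbb R}\frac{E_s(t)^2+E_s'(t)^2}{1+t^2}\,dt.$$
Minkowski's inequality gives $\|J\|_{L^2}\le Cd/n^2$. The variable $r=\mathbf x^{\mathsf T}\tilde\mu-z$ has a bounded fourth moment, so Cauchy–Schwarz gives $\mathbb EE_s(r)^2\le Cd/n^2$. Combining this with (9) and (11),
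$$\big\|\mathbb E[a\mid\mathbf x,y]-\bar\psi_s(\mathbf x^{\mathsf T}\mu-z)\big\|_{L^2}\le C\sqrt d/n.\tag{13}$$

**Step 5: averaging the stationarity equation.** The gradient of the objective (1) at $\hat\theta$ vanishes on $\mathcal A'$. By symmetry, its expectation is $\mathbb E[a\mathbf x]+\lambda\mu$. This vector therefore has norm $O(n^{-2})$. Equations (3) and (13) now give (5).

By (6) and (9), $\mu\in\mathcal B$. By (3) and (5), $\|\nabla L(\mu)\|\le C\eta$. Strong convexity of $L$ on $\mathcal B$ gives $\|\mu-\theta^*\|\le C\eta$. This completes (a) and (b).

For (c), note that $\psi_{s,\tau}=\phi_s'-\tau\phi_s'\phi_s''+O(\tau^2)$. Given $(\tau,\xi)$, the variable $\mathbf x^{\mathsf T}\xi$ has mean zero, variance $\|\xi\|^2$, and third absolute moment at most $C\|\xi\|^3$. When $\lambda=0$, (6) and Lemma 2(c) give $\mathbb E\|\xi\|^3\le C(d/n)^{3/2}$. Expanding $\psi_{s,\tau}(r+\mathbf x^{\mathsf T}\xi)$ to second order proves (c), with $\bar\tau=\mathbb E\tau$ and with $\mathbb E\|\xi\|^2$ in place of $\sigma^2$. By (8), these two variances differ by $O(d/n^{3/2})$. □

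### 4.3. Analyzing the averaging estimator

Theorem 1 bounds the mean squared error of averaging by $C(d/(mn)+\eta^2)$. We now show that rescaling removes most of the second term.

**The Index Condition.** *There are a unit vector $u$, functions $p$ and $f$ whose first three derivatives are bounded by $B$, and noise $\varepsilon$ independent of $\mathbf x$, such that*
$$z=f(u^{\mathsf T}\mathbf x)+\varepsilon,\qquad\Pr[s=1\mid\mathbf x,\varepsilon]=p(u^{\mathsf T}\mathbf x).$$
*Also $\|\theta^*\|\ge1/R$. If the loss is not convex, then $\theta^*$ is within distance $\rho$ of the line $\mathbb Ru$.*

The algorithms do not know $u$, $p$ or $f$, and these need not match the loss. The last requirement holds with distance zero in a correctly specified model. A non-convex example is sigmoid least squares with logistic responses.

Let $P=I-uu^{\mathsf T}$. Let $\mathcal G$ be the set of functions with $|g^{(j)}(t)|\le1+|t|$ for $0\le j\le3$.

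**Definition 1.** *The* nonlinearity *of the covariates in direction $u$ is*
$$\Gamma(u)=\sup_{g\in\mathcal G}\big\|P\,\mathbb E[\mathbf x\,g(u^{\mathsf T}\mathbf x)]\big\|.$$

By (3), $\Gamma\le2$. It vanishes for spherically symmetric covariates.

**Theorem 2.** *Assume the Index Condition, and write $\Gamma=\Gamma(u)$. There is a deterministic scalar $\alpha$ with $|\alpha-1|\le C\eta$ such that*
$$\|\alpha\,\mathbb E\hat\theta_1^{erm}-\theta^*\|\le C\Big(\frac{\sqrt d}n+\eta\Gamma\Big).\tag{14}$$
*Consequently,*
$$\mathbb E\|\alpha\hat\theta^{ave}-\theta^*\|^2\le C\Big(\frac d{mn}+\frac d{n^2}+\eta^2\Gamma^2\Big).\tag{15}$$

*Proof.* Suppose that $\|h_\pm\|_{C^3}\le1$, that $j\in\{0,1\}$ and that $\|\theta\|\le R$. We claim
$$\big\|P\,\mathbb E[\mathbf x\,(u^{\mathsf T}\mathbf x)^jh_s(\mathbf x^{\mathsf T}\theta-z)]\big\|\le C(\Gamma+\|P\theta\|).\tag{16}$$
By (3) and Lemma 1(a), replacing $\theta$ with $uu^{\mathsf T}\theta$ changes the expectation by at most $C\|P\theta\|$. After this replacement, the Index Condition shows that the conditional mean of the scalar factor given $\mathbf x$ is $g(u^{\mathsf T}\mathbf x)$, with $g/C\in\mathcal G$. This proves (16).

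Next we show that
$$\|P\theta^*\|\le C\Gamma.\tag{17}$$
Let $v=P\theta^*$ and $\theta_0=\theta^*-v$. We have $D_L(\theta^*,\theta_0)\ge0$ and $L(\theta_0)-L(\theta^*)\ge c\|v\|^2$. For a non-convex loss, both hold because $\theta_0\in\mathcal B$. For a convex loss the first is immediate. The second then follows from quadratic growth within distance $1/R$ of $\theta^*$, convexity, and $\|v\|\le R$. By (16),
$$c\|v\|^2\le L(\theta_0)-L(\theta^*)\le-\nabla L(\theta_0)^{\mathsf T}v\le C\Gamma\|v\|,$$
which is (17).

Now let $b=\mu-\theta^*$ and $\beta=\|Pb\|$. Write $\nabla L(\mu)=\bar Hb$, where
$$\bar H=\int_0^1\nabla^2L(\theta^*+tb)\,dt\succeq qI.$$
Every $\theta$ on this segment has $\|P\theta\|\le C\Gamma+\beta$. Apply (16) to $\phi_s''$ with $j=1$, and to $\Delta_s$ with $j=0$. Together with (5), this gives
$$\|P\bar Hu\|\le C(\Gamma+\beta),\qquad\|P\bar Hb\|\le C\frac{\sqrt d}n+C\eta(\Gamma+\beta).$$
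Since $Pb=b-(u^{\mathsf T}b)u$ and $|u^{\mathsf T}b|\le C\eta$,
$$q\beta^2\le(Pb)^{\mathsf T}\bar H(Pb)\le C\beta\Big(\frac{\sqrt d}n+\eta\Gamma+\eta\beta\Big).$$
For large $C_0$ the last term can be absorbed on the left. Thus $\beta\le C(\sqrt d/n+\eta\Gamma)$.

If $\Gamma$ exceeds a small constant, then (14) holds with $\alpha=1$ by Theorem 1(a). Otherwise (17) gives $|u^{\mathsf T}\theta^*|\ge1/(2R)$. Take $\alpha=u^{\mathsf T}\theta^*/u^{\mathsf T}\mu$. Then $|\alpha-1|\le C\eta$ and
$$\alpha\mu-\theta^*=\alpha Pb+(\alpha-1)P\theta^*,$$
which proves (14). Adding the variance $\alpha^2\operatorname{tr}\operatorname{Cov}(\hat\theta_1^{erm})/m$ gives (15). □

The next theorem shows that $\Gamma^2$ is usually $O(1/d)$.

**Theorem 3.** *Let $u$ be uniform on the unit sphere. Then $\mathbb E\Gamma(u)^2\le C/d$, and for $t\ge1$,*
$$\Pr[\Gamma(u)^2>Ct/d]\le e^{-t}.$$
*If $\mathbf x$ has independent coordinates, then every unit vector satisfies $\Gamma(u)^2\le C\sum_ju_j^4$.*

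*Proof.* We use the Poincaré inequality on the sphere, $\operatorname{Var}h(u)\le\mathbb E\|\nabla h(u)\|^2/(d-1)$.

First fix one function $g$ with $|g^{(j)}(t)|\le K(1+t^2)$ for $0\le j\le2$. Put
$$G(v)=\mathbb E[\mathbf xg(v^{\mathsf T}\mathbf x)],\qquad\gamma(v)=\mathbb Eg'(v^{\mathsf T}\mathbf x).$$
The Jacobian of $G$ is $\gamma(v)I+M(v)$, where $M(v)=\mathbb E[(\mathbf x\mathbf x^{\mathsf T}-I)g'(v^{\mathsf T}\mathbf x)]$. For unit $v$, pairing $M(v)$ with an arbitrary matrix and applying Lemma 1(b) gives $\|M(v)\|_F\le CK$.

By (3), $\|\nabla\gamma(v)\|\le CK$. So $\operatorname{Var}\gamma(u)\le CK^2/d$. Let $\bar\gamma=\mathbb E\gamma(u)$. The Jacobian of $G(v)-\bar\gamma v$ at $v=u$ then has mean squared Frobenius norm at most
$$2d\operatorname{Var}\gamma(u)+2\mathbb E\|M(u)\|_F^2\le CK^2.$$
Applying the Poincaré inequality to each coordinate gives
$$\mathbb E\|G(u)-\bar\gamma u-\mathbb EG(u)\|^2\le CK^2/d.$$

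To bound the mean, let $\chi(r)=\mathbb Eg(ru_1)$. It satisfies $|\chi'(r)|\le CKd^{-1/2}(1+r^2/d)$. Since $\mathbb E\mathbf x=0$, equation (3) and Lemma 1(a) give
$$\|\mathbb EG(u)\|=\big\|\mathbb E\big[\mathbf x\big(\chi(\|\mathbf x\|)-\chi(\sqrt d)\big)\big]\big\|\le CK/\sqrt d.$$
Because $Pu=0$, we obtain
$$\mathbb E\|PG(u)\|^2\le CK^2/d.\tag{18}$$

Now let $g\in\mathcal G$ be arbitrary. The function $g(t)/(1+t^2)$ and its first three derivatives have bounded $L^2(\mathbb R)$ norms. Fourier inversion therefore gives
$$g(t)=\int a(\omega)\,g_\omega(t)\,d\omega,\qquad g_\omega(t)=(1+t^2)e^{i\omega t},\qquad\int|a(\omega)|^2(1+\omega^2)^3\,d\omega\le C.$$
Let $G_\omega$ be the map $G$ for $g_\omega$. By Cauchy–Schwarz,
$$\Gamma(u)^2\le C\int\|PG_\omega(u)\|^2(1+\omega^2)^{-3}\,d\omega.$$
Apply (18) to the real and imaginary parts of $g_\omega$, with $K=C(1+\omega^2)$. This yields $\mathbb E\Gamma^2\le(C/d)\int(1+\omega^2)^{-1}d\omega\le C/d$.

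For $g\in\mathcal G$, the map $G$ and its Jacobian have norm at most $C$ on the unit ball. Hence $\Gamma$ is $C$-Lipschitz, and concentration on the sphere gives the tail bound.

Finally, suppose the coordinates are independent. Expanding in $u_jx_j$ gives $\mathbb E[x_jg(u^{\mathsf T}\mathbf x)]=u_j\mathbb Eg'(u^{\mathsf T}\mathbf x)+O(u_j^2)$, uniformly in $g\in\mathcal G$. The projection $P$ removes the leading term. □

### 4.4. Analyzing the OWA variants

The scalar $\alpha$ is unknown. The second round only has to compete with it.

**Theorem 4.** *Under the Index Condition,*
$$\mathbb E\|\hat\theta^{owa}-\theta^*\|^2\le C\Big(\frac d{mn}+\frac d{n^2}+\eta^2\Gamma^2+\frac k{mn^{owa}}\Big).$$
*The same bound holds for $\hat\theta^{owa,full}$ without the last term.*

*Proof.* Fix a subspace $V$ of dimension at most $k$. Put $\theta_0=\pi_V\theta^*$ and $\delta=\|\theta_0-\theta^*\|$. We claim that the ERM $\hat\theta_V$ over $\Theta\cap V$ on $N$ fresh points satisfies
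$$\mathbb E\|\hat\theta_V-\theta^*\|^2\le C(\delta^2+k/N).\tag{19}$$
If $\delta>\rho$ or $N<Ck$, this follows from boundedness of $\Theta$. Otherwise apply (4). The vector $\pi_V\nabla\hat L(\theta_0)$ has mean of norm at most $B\delta$ and total variance at most $B^2k/N$. The exceptional event has probability at most $C/N$. This proves (19).

The subspace used by OWA contains $\alpha\hat\theta^{ave}$, so (15) bounds $\mathbb E\delta^2$. Conditioning on the first round gives the first assertion.

For $\hat\theta^{owa,full}$, apply Lemma 2(b) to the pooled data on all of $\mathbb R^d$. On that event, (4) holds for all subspaces at once, and $\|\nabla\hat L(\theta_0)\|\le\|\nabla\hat L(\theta^*)\|+2B\delta$. The mean squared error is therefore at most $C(\mathbb E\delta^2+d/(mn))$. □

**Theorem 5.** *Under the Index Condition, for every $m\ge1$,*
$$\mathbb E\|\hat\theta^{anc}-\theta^*\|^2\le C\frac d{mn}\big(1+n\eta^2\Gamma^2\big)\le C\frac d{mn}\big(1+d\,\Gamma^2\big).$$

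*Proof.* By (15), and by (19) with $k=1$, every anchor satisfies
$$\mathbb E\|\theta_i-\theta^*\|^2\le C\Big(\frac d{mn}+\frac1n+\eta^2\Gamma^2\Big).\tag{20}$$
We have $|S|\ge c(m+n)$. So Lemma 2(b) fails for $S$ with probability at most $Ce^{-c\sqrt{m+n}}\le C/(mn)$. By (4), it remains to bound $\nabla\tilde L(\theta^*)$. With $U=\nabla\hat L_S-\nabla L$,
$$\nabla\tilde L(\theta^*)=\frac1m\sum_i\big(g_i-\nabla L(\theta_i)\big)+\frac1m\sum_i\big(U(\theta^*)-U(\theta_i)\big).$$

Condition on the anchors. The first average has independent centered terms, so its second moment is at most $4B^2d/(mn)$. Each term of the second average has second moment at most
$$\frac{B^2}{|S|}\,\mathbb E_{\mathbf x}\Big[\|\mathbf x\|^2\big(\mathbf x^{\mathsf T}(\theta_i-\theta^*)\big)^2\Big]\le\frac{Cd}{m+n}\|\theta_i-\theta^*\|^2.$$
Jensen's inequality, (20) and $d\le n$ give the first bound. The second follows from $n\eta^2\le4d$. □

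**Corollary 1.** *For each $t\ge1$ there is a set of directions of spherical measure at least $1-e^{-t}$, depending only on $t$ and the law of $\mathbf x$, with the following property. If the Index Condition holds with $u$ in this set, then mean squared error at most $Ct\,d/(mn)$ is attained by*

- *$\hat\theta^{anc}$, for every $m$ and every $\lambda\le\sqrt{d/n}$;*
- *$\hat\theta^{owa,full}$, for $m\le n$ when $\lambda\le d/n$, and for $m\le d$ when $\lambda\le\sqrt{d/n}$;*
- *$\hat\theta^{owa}$, in the same ranges as $\hat\theta^{owa,full}$, provided $n^{owa}\ge nk/d$.*

*Proof.* Substitute $\Gamma^2\le Ct/d$ from Theorem 3 into Theorems 4 and 5. □

When $n\asymp d$ and $V$ is a line, the second round of OWA sends only a constant number of scalars per machine. The corollary also proves a form of the robustness to regularization that was observed in the original experiments.

## 5. A COUNTEREXAMPLE

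We now show that the term $\eta^2\Gamma^2$ cannot be dropped.

Let the coordinates of $\mathbf x$ be independent. Take $x_1$ uniform on $[-\sqrt3,\sqrt3]$ and the others standard normal. Let $\varsigma(t)=1/(1+e^{-t})$, and set
$$z=0,\qquad\Pr[s=1\mid\mathbf x]=\varsigma(\mathbf x^{\mathsf T}\theta^*),\qquad\theta^*=\epsilon(e_1+e_2).$$
Use the logistic loss $\phi_s(t)=\log(1+e^{-st})$, with $\lambda=0$ and $\Theta$ the ball of radius 2. For a fixed small $\epsilon>0$, all three conditions hold with constants independent of $d$.

**Theorem 6.** *There are absolute constants $\epsilon,c,C>0$ such that, if $d\ge C$, $n\ge Cd$ and $m\le cd$, then with probability at least $1/2$,*
$$\min_{\theta\in\operatorname{span}\{\hat\theta_i^{erm}\}}\|\theta-\theta^*\|^2\ge c\,\frac{d^2}{n^2}.$$

*Proof.* Let $Q$ be the projection onto the last $d-2$ coordinates. Write $\hat\theta=\hat\theta_1^{erm}$ and $\mu=\mathbb E\hat\theta$. The law of $Q\hat\theta$ is rotationally invariant in those coordinates, so $Q\mu=0$.

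**Step 1: the noise is large.** Condition on the responses and on the first two coordinates of the data. Then $Q\nabla\hat L_{Z_1}(\theta^*)$ is a centered Gaussian vector with variance $n^{-2}\sum_j\phi_{s_j}'(\mathbf x_j^{\mathsf T}\theta^*)^2$ in each coordinate. By Chebyshev's inequality, its norm is at least $c\sqrt{d/n}$ with probability $1-C/d$.

By Lemma 2 and (4), with probability $1-C/d$ the point $\hat\theta$ is stationary and the empirical Hessian has norm at most $1/2$ everywhere. On these events $\|\hat\theta-\theta^*\|\ge2c_1\sqrt{d/n}$ for a constant $c_1>0$.

By Theorem 1(a), the two-dimensional vector $(I-Q)\hat\theta-\theta^*$ has mean $O(d/n)$ and variance $O(1/n)$. For large $n/d$, its norm is at most $c_1\sqrt{d/n}$ with probability $1-C/d$. Hence
$$\Pr\big[\|Q\hat\theta\|\ge c_1\sqrt{d/n}\big]\ge1-C/d.\tag{21}$$
In particular, $\sigma^2=\operatorname{tr}\operatorname{Cov}(\hat\theta)\ge cd/n$.

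**Step 2: the bias is not parallel to the signal.** Let $T=\mathbf x^{\mathsf T}\theta^*$ and $H^*=\nabla^2L(\theta^*)$. Put
$$w_1=H^*\theta^*=\mathbb E[\mathbf xT\varsigma'(T)],\qquad w_2=\mathbb E[\mathbf x\varsigma''(T)].$$
Here $\phi_s''=\varsigma'$ and $\mathbb E[\phi_s'(T)\mid\mathbf x]=0$, so the term containing $\bar\tau$ in Theorem 1(c) has conditional mean zero at $T$. Expanding (5) about $\theta^*$ gives
$$H^*(\mu-\theta^*)=-\tfrac12\sigma^2w_2+O\big((d/n)^{3/2}+\sqrt d/n\big).\tag{22}$$

The vectors $w_1,w_2$ are supported on the first two coordinates and do not depend on $d$. We have
$$4t\varsigma'(t)=t-t^3/4+O(|t|^5),\qquad-8\varsigma''(t)=t-t^3/3+O(|t|^5).$$
In the first two coordinates, $\mathbb E[\mathbf xT]=\epsilon(1,1)$ and $\mathbb E[\mathbf xT^3]=\epsilon^3(24/5,6)$. Thus
$$\det(4w_1,-8w_2)=-\epsilon^4/10+O(\epsilon^6).$$
Fix a small $\epsilon$ for which this is nonzero. For large $d$ and $n/d$, equation (22) places $H^*(\mu-\theta^*)$ at distance at least $cd/n$ from $\mathbb Rw_1$. Since $\|H^*\|\le1/4$, the point $\mu$ is at distance at least $cd/n$ from $\mathbb R\theta^*$. So there is a unit vector $v$, supported on the first two coordinates, with
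$$v^{\mathsf T}\mu=0,\qquad|v^{\mathsf T}\theta^*|\ge cd/n.$$

**Step 3: no weights remove the bias.** For $m\le cd$, each of the following events has probability at least $0.9$.

- Every $\|Q\hat\theta_i^{erm}\|$ is at least $c_1\sqrt{d/n}$. This follows from (21) and a union bound.
- $\sum_i(v^{\mathsf T}\hat\theta_i^{erm})^2\le Cd/n$. This follows from Theorem 1(a) and Markov's inequality.
- The matrix whose columns are the directions of the $Q\hat\theta_i^{erm}$ has smallest singular value at least $1/2$. Its columns are distributed as normalized independent Gaussian vectors. The singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012).

On their intersection, every $\theta=\sum_i\alpha_i\hat\theta_i^{erm}$ satisfies
$$|v^{\mathsf T}\theta|\le C\sqrt{d/n}\,\Big(\sum_i\alpha_i^2\Big)^{1/2}\le C\|Q\theta\|\le C\|\theta-\theta^*\|.$$
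Therefore $cd/n\le|v^{\mathsf T}\theta^*|\le(C+1)\|\theta-\theta^*\|$. □

When $m\asymp n\asymp d$ within these ranges, the span has constant squared error, while the oracle has squared error $O(1/d)$.

The example satisfies the tail bound used in the original analysis. Its covariates are sub-Gaussian, so the failure probability in Lemma 2(b) improves to $Ce^{-cn}$. Then (4), Lemma 2(c) and boundedness of $\Theta$ give $\|\hat\theta_i^{erm}-\theta^*\|\le C\sqrt{(d+t)/n}$ with probability at least $1-e^{-t}$. Such a tail bound and the Hessian Condition therefore do not imply the oracle rate.

## 6. CONCLUSION

For typical signals, nearly all of the bias of a high-dimensional ERM lies along the target. This explains when optimizing over the span of local models works. It also gives the oracle rate in two rounds, for any number of machines, at a constant multiple of the communication cost of averaging. For exceptional signals, the span can miss that rate by a factor of order $d$.

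The oracle guarantees assume smooth losses, single-index responses, no intercept, and a large enough constant $n/d$. They count communication in real numbers. We have not determined whether another two-round algorithm can handle every direction when $n\asymp d$.

## References

R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electronic Communications in Probability*, 2015.

R. Adamczak, A. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. *Comptes Rendus Mathématique*, 2011.

Anonymous. Optimal distributed learning with two rounds of communication. Manuscript.

S. Bobkov, G. Chistyakov, and F. Götze. Normal approximation for weighted sums under a second-order correlation condition. *Annals of Probability*, 2020.

E. Dobriban and Y. Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *JMLR*, 2020.

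N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields*, 2018.

M. Erdogdu, L. Dicker, and M. Bayati. Scaled least squares estimator for GLMs in large-scale problems. *NeurIPS*, 2016.

J. Fan, Y. Guo, and K. Wang. Communication-efficient accurate statistical estimation. *JASA*, 2023.

P. Hall and K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Annals of Statistics*, 1993.

C. Huang and X. Huo. A distributed one-step estimator. *Mathematical Programming*, 2019.

M. Izbicki and C. Shelton. Distributed learning of non-convex linear models with one round of communication. *ECML PKDD*, 2019.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

M. Jordan, J. Lee, and Y. Yang. Communication-efficient distributed statistical inference. *JASA*, 2019.

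M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 1989.

C. Louart and R. Couillet. Concentration of solutions to random equations with concentration of measure hypotheses. arXiv preprint, 2020.

F. Lu, R. Curtin, E. Raff, F. Ferraro, and J. Holt. Optimizing the optimal weighted average: Efficient distributed sparse classification. arXiv:2406.01753, 2024.

X. Mai and Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. *ICLR*, 2025.

A. Montanari and B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

J. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. *Information and Inference*, 2016.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

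P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 2012.

F. Wang et al. Efficient estimation for generalized linear models on a distributed system with nonrandomly distributed data. arXiv:2004.02414, 2020.

Y. Wang, Z. Zhu, and X. He. ReBoot: Distributed statistical learning via refitting bootstrap samples. arXiv:2207.09098, 2022.

Y. Zhang, J. Duchi, and M. Wainwright. Communication-efficient algorithms for statistical optimization. *NeurIPS*, 2012.

Q. Zhao, P. Sur, and E. Candès. The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance. *Bernoulli*, 2022.

## Appendix A: Proof of Lemma 1

Part (a) follows by applying the Concentration Condition to linear functions and to the norm, and using $\mathbb E\|\mathbf x\|^2=d$.

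For the other parts we use the truncation argument of Adamczak (2015). Suppose $f$ is convex and differentiable, and that
$$\Pr[\|\nabla f(\mathbf x)\|>K(1+t)]\le2e^{-t/\kappa}\quad\text{for all }t>0.$$
For $t>\kappa$, let $f_t$ be the supremum of the tangent planes of $f$ whose slopes have norm at most $K(1+t)$. This function is convex and $K(1+t)$-Lipschitz. It equals $f$ wherever $\|\nabla f\|\le K(1+t)$. For an independent copy $\mathbf x'$, it follows that
$$\Pr\big[|f(\mathbf x)-f(\mathbf x')|>2Kt(1+t)\big]\le8e^{-t/\kappa}.$$
Hence $\|f(\mathbf x)-\mathbb Ef(\mathbf x)\|_{L^p}\le CK$.

For (b) with $A\succeq0$, take $f(v)=v^{\mathsf T}Av$. The function $\|\nabla f(v)\|=2\|Av\|$ is convex, and both its mean and its Lipschitz constant are at most $K=2\|A\|_F$. For general $A$, symmetrize it and split it into positive and negative parts.

For (c), the function $h(v)+\|v\|^2/2$ is convex, with gradient norm at most $\sqrt d+2\|v\|$. Apply the estimate with $K=3\sqrt d$ to this function and to $\|v\|^2/2$, and subtract. □

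## Appendix B: Proof of Lemma 2

**(a)** By Lemma 1(a), $\nabla^2L$ is $C$-Lipschitz in operator norm. Put $v=\theta-\theta_0$ and $\gamma=\rho R$. The point $\theta^*+(1-\gamma)v$ is a convex combination of $\theta$ and a point within $1/R$ of $\theta^*$, so it lies in $\Theta$. The Hessian Condition and Taylor's formula give
$$\int_0^1(1-t)\,v^{\mathsf T}\nabla^2L\big(\theta^*+t(1-\gamma)v\big)v\,dt\ge q\|v\|^2.$$
The quantity $D_L(\theta,\theta_0)$ is the same integral with the Hessian evaluated at $\theta_0+tv$. The two evaluation points differ by at most $C\rho$. Taking $\rho$ small proves (a).

**(b)** The vector $\pi_V\mathbf x$ satisfies the Concentration Condition within $V$. We work in $V$ and write $k=\dim V$. By (a), it suffices to show that the empirical second moment matrix $\hat\Sigma$ has norm at most 2 and that $\sup_\theta\|\nabla^2\hat L-\nabla^2L\|\le q/2$. Fix a small constant $\delta>0$.

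We use the following theorem of Adamczak et al. (2011). Let $X_1,\dots,X_N$ be independent isotropic vectors in $\mathbb R^{k'}$, with $N\ge k'$, whose one-dimensional marginals have subexponential norm at most $K$. Suppose $\max_j\|X_j\|\le K(Nk')^{1/4}$ with probability at least $1-e^{-\sqrt{k'}}$. Then $\|\hat\Sigma-I\|\le C_K\sqrt{k'/N}$ with probability at least $1-2e^{-c\sqrt{k'}}$.

Append independent Gaussian coordinates to our vectors until the dimension is $k'=\lceil\delta'N\rceil\ge k$. The Concentration Condition and a union bound verify the hypotheses, with $K$ depending only on $\kappa$. For a small enough constant $\delta'$, we get $\|\hat\Sigma-I\|\le\delta$ with probability at least $1-2e^{-c\sqrt N}$.

Let $\chi(t)=\min(t^2,M^2)$, and let $\hat{\mathbb E}$ denote the sample average. Consider
$$\sup_{\|\theta\|\le R,\ \|v\|=1}\big|(\hat{\mathbb E}-\mathbb E)\,\phi_s''(\mathbf x^{\mathsf T}\theta-z)\chi(\mathbf x^{\mathsf T}v)\big|\qquad\text{and}\qquad\sup_{\|v\|=1}\big|(\hat{\mathbb E}-\mathbb E)\,\chi(\mathbf x^{\mathsf T}v)\big|.$$
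Each factor is a bounded Lipschitz function of a linear form. After writing the product as a difference of squares, symmetrization and Rademacher contraction bound both expectations by $C_M\sqrt{k/N}$. When $N/k$ is large, the bounded differences inequality shows that both suprema are at most $\delta$ with probability at least $1-2e^{-cN}$.

Choose the constant $M$ so that the remainder $(\mathbf x^{\mathsf T}v)^2-\chi(\mathbf x^{\mathsf T}v)\ge0$ has mean at most $\delta$ for every unit $v$. On the events above, its sample average is at most $3\delta$. The Hessians therefore differ by at most $(1+4B)\delta$. Taking $\delta$ small proves (b).

**(c)** For each unit $v$, the variable $v^{\mathsf T}\nabla\hat L(\theta^*)$ is an average of independent centered subexponential variables. Apply Bernstein's inequality and a union bound over a $1/2$-net of the sphere with at most $5^d$ points. Integrating the tail gives the moment bound. □
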